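# The Price of a Parametric Start in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limits of nonparametric adjustment of a series start, in a partially linear model with equispaced design and normal errors. The criterion is the pointwise minimax mean squared error, averaged over the design points, for the least favourable basis. Suppose that the nonparametric component is an $M$-term series plus a remainder with bounded second derivative. Then the rate $n^{-4/5}$ is retained if and only if $M=O(\log n)$. When $M\to\infty$ and $M=o(\log n)$, the linear minimax risk is multiplied asymptotically by exactly $2^{2/5}$. When $n^\delta\le M\le n$, the risk has order $M^{1/5}n^{-4/5}+M/n$. If the remainder of a whole expansion and its first two derivatives are uniformly $O(M^{-\gamma_0})$, $O(M^{-\gamma_1})$ and $O(M^{-\gamma_2})$, the exact rate is $n^{-1+1/(2s)}$, provided that $s=\max(\gamma_0,\gamma_1+1,\gamma_2+2)>5/2$. A counterexample shows that the conditions under which Wang and Lin assert the rate $n^{-1}$ do not secure it for any estimator.

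*Key words and phrases.* Partially linear model, parametric start, series remainder, pointwise minimax risk, lower bound.

## 1. Introduction

Smoothing from a parametric start has received steady attention since Hjort and Glad (1995). For regression, see Glad (1998) and Fan, Wu and Feng (2009). Wang and Lin carried the idea to the fixed design partially linear model

$$Y_i=x_i^\tau\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

We take $t_i=(i-1/2)/n$ and independent $N(0,\sigma^2)$ errors. The vectors $x_i\in\mathbb R^p$ are arbitrary, and $p\ge0$ is fixed.

The procedure of Wang and Lin first fits $M$ functions $p_1,\dots,p_M$, which are orthonormal with mean zero on $[-1,1]$. It then multiplies the fit by a locally estimated factor. Their analysis rests on the remainder $e_M=g-\sum_{k\le M}\theta_kp_k$, which is assumed to satisfy

$$\lim_{M\to\infty}M^{\gamma_j}e_M^{(j)}(t)=\epsilon_j(t)\not\equiv0,\qquad t\in(0,1),\quad j=0,1,2, \tag{1.2}$$

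with $\gamma_2\le\gamma_1\le\gamma_0$ and $\gamma_0>0$. They report a leading variance term that does not involve $M$. They also report a mean squared error (MSE) of order $n^{-1}$ when $\gamma_0\ge5/3$ and $\gamma_0-\gamma_2\le1$.

Two questions arise. How many terms can a start contain before it damages pointwise accuracy? And what is the best rate that the three exponents can guarantee, whatever the method? Counting parameters suggests that a start is harmless up to $M\asymp n^{1/5}$, and this is correct for global risk. We show that for pointwise minimax risk the threshold is $M\asymp\log n$. The second question has an exact answer too, and it is never $n^{-1}$.

Minimax linear estimation with a parametric part and a bounded remainder goes back to Sacks and Ylvisaker (1978) and, for $\beta$ in (1.1), to Heckman (1988). For series least squares, Newey (1997) and Belloni et al. (2015) give upper bounds in which the approximation error is multiplied by a factor as large as $\sqrt M$. Kashin's (1977) theorem on widths of Sobolev classes already suggests such a loss of half a derivative.

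The closest lower bounds are those of Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020). They use almost orthogonal vectors to amplify a bounded misspecification in the maximum norm, and we borrow this idea. Maran and Szepesvári (2026) reduce the amplification with auxiliary features. Our remainder is smooth, so it can itself be estimated, and amplification has to be balanced against noise. To our knowledge, the resulting threshold, the constant $2^{2/5}$ and the exact rates are new. The logarithm has a different origin from the adaptation penalty of Brown and Low (1996), since each of our classes is convex and known.

Section 2 describes the criterion and the estimators. Section 3 treats a start of given size, and Section 4 treats whole expansions. Section 5 contains two examples. All proofs are in Section 6.

## 2. The Estimation Procedure

Let $m_i=x_i^\tau\beta+g(t_i)$. For a class $\mathcal G$ of functions on $[0,1]$, define

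$$R_i(\mathcal G)=\inf_{\hat m_i}\ \sup_{\beta\in\mathbb R^p,\ g\in\mathcal G}E(\hat m_i-m_i)^2,\qquad \bar R(\mathcal G)=\frac1n\sum_{i=1}^nR_i(\mathcal G).$$

We write $R_i^{\rm lin}$ and $\bar R^{\rm lin}$ when only linear estimators are allowed. Some averaging is needed if a bound is to hold for every basis. Indeed, a free basis function that vanishes at all design points except $t_i$ forces $R_i^{\rm lin}=\sigma^2$.

Using $m_i$ as the target avoids identifiability assumptions. All our lower bounds hold with $\beta=0$ known, so they also apply to $g(t_i)$. For the upper bounds, suppose that the $x_i$ are bounded and that $E\|\hat\beta-\beta\|^2=O(n^{-1})$ uniformly over the class. This is the uniform form of condition (ii) of Wang and Lin. Then $\hat m_i-x_i^\tau\hat\beta$ estimates $g(t_i)$, with root MSE changed by only $O(n^{-1/2})$.

We identify functions with their vectors of values on the design. A *start* is a linear space $V$ of functions with $\dim V\le M$. Let $U\subset\mathbb R^n$ be spanned by $V$ and the $p$ covariates.

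The first estimator fits the start and an additive adjustment jointly. Divide the design into $J$ consecutive groups whose sizes differ by at most one. Let $S$ be the orthogonal projection onto vectors that are affine in $t_i$ on each group. Let $\Pi$ be the orthogonal projection onto $(I-S)U$, and put

$$\hat m=(S+\Pi)Y. \tag{2.1}$$

The second estimator is $\hat m_i=w^\tau Y$, where $w$ minimizes the convex function

$$\sigma^2\|w\|^2+\sup_{\beta,\ g\in\mathcal G}(w^\tau m-m_i)^2. \tag{2.2}$$

It attains $R_i^{\rm lin}$, and we use it for small starts. Both estimators are tuned to the class. Being linear, they do not need normal errors.

## 3. Asymptotic Behavior

Let $\mathcal H(L)$ consist of the functions on $[0,1]$ whose derivative is Lipschitz with constant $L$. Define

$$\rho(n,M)=\sup_{\dim V\le M}\bar R\big(V+\mathcal H(L)\big),$$

and define $\rho^{\rm lin}(n,M)$ in the same way. Positive constants $c,C$ may depend on $\sigma,L,p$ and on fixed exponents, but not on $n$, $M$ or $V$.

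Among the functions on $\mathbb R$ with $\psi(0)=1$ and 1-Lipschitz derivative, exactly one minimizes $\int\psi^2$. It is even and has compact support (Leonov (1997); see also Zhao (1997)). Denote it by $\psi$, and put

$$\kappa=\int\psi^2,\qquad r_n(L)=\frac15L^{2/5}\Big(\frac{4\sigma^2}{n\kappa}\Big)^{4/5}.$$

With no start and no covariates, $r_n(L)$ is the classical asymptotic linear minimax risk at an interior point.

**Theorem 3.1** *Let $1\le M\le n$ and $\lambda=1+M/\log n$.*

*(I) For all large $n$,*

$$c\Big\{\lambda^{1/5}n^{-4/5}+\frac Mn\Big\}\le\rho(n,M)\le\rho^{\rm lin}(n,M)\le C\Big\{[\lambda\log(1+\lambda)]^{1/5}n^{-4/5}+\frac Mn\Big\}.$$

*(II) If $M\ge n^\delta$ for a fixed $\delta>0$, then*

$$\rho(n,M)\asymp M^{1/5}n^{-4/5}+M/n,$$

*and (2.1) attains this order.*

*(III) If $M\to\infty$ and $M=o(\log n)$, then*

$$\rho^{\rm lin}(n,M)\sim r_n(2L)=2^{2/5}r_n(L).$$

*Each lower bound holds at all design points at once for a single start. This start depends on $n$ and $M$, and is spanned by at most $M$ of the functions $\cos2\pi kt$, $\sin2\pi kt$, $k\ge1$.*

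Part (I) gives the threshold immediately.

**Corollary 3.1** *For $1\le M_n\le n$, we have $\rho(n,M_n)=O(n^{-4/5})$ if and only if $M_n=O(\log n)$.*

We add three comments.

(A) The loss cannot be seen in the global MSE $n^{-1}E\|\hat m-m\|^2$. For (2.1) with $J\asymp n^{1/5}$, this is $O(n^{-4/5}+M/n)$ uniformly over the class, by Lemma 6.2. The two criteria differ because the least favourable function changes with $i$. The loss does matter for inference. Every interval for $m_i$ with 95% coverage over the class has expected length at least $cR_i^{1/2}$ even when $g=0$ and $\beta=0$, by Lemma 6.1.

(B) The remainder is not assumed orthogonal to $U$ on the design. Suppose it were, and let $P_U$ be the projection onto $U$. Then $P_UY+S(I-P_U)Y$ would have bias $O(J^{-2})$ and average variance $O((M+J)/n)$, so the factor $M^{1/5}$ would disappear. Orthonormality on $[-1,1]$ gives no such orthogonality on $[0,1]$.

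(C) When $M/\log n\to\infty$ and $M=n^{o(1)}$, our bounds differ by the factor $\{\log(1+\lambda)\}^{1/5}$. We do not close this gap. It comes from the logarithmic gap in Alon's (2009) rank bound.

## 4. Extension

We now let the size of the start be chosen freely within one sequence $P=(p_k)$ of $C^2$ functions. Fix $\gamma_2\le\gamma_1\le\gamma_0$ with $\gamma_0>0$, and write $\|\cdot\|_\infty$ for the supremum over $[0,1]$. Let $\mathcal G_\gamma(P)$ consist of the $g\in C^2[0,1]$ with $\|g''\|_\infty\le L$ for which some real sequence $(\theta_k)$ gives

$$\|e_M^{(j)}\|_\infty\le LM^{-\gamma_j},\qquad M\ge1,\quad j=0,1,2. \tag{4.1}$$

This is the uniform counterpart of (1.2). As there, the expansion is constrained only on the design interval. Let $\mathcal G_\gamma^*(P)$ be the larger class in which the coefficients may change with $M$, as in Newey (1997). Put

$$s=\max(\gamma_0,\ \gamma_1+1,\ \gamma_2+2).$$

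Call $P$ *regular* if it satisfies the following conditions, which include the requirements that Wang and Lin place on the basis.

(a) The $p_k$ belong to $C^2[-1,1]$ and form a complete orthonormal system for the mean zero functions in $L_2[-1,1]$.

(b) For all $M\le n$, the functions $p_1,\dots,p_M$ are linearly independent on $t_1,\dots,t_n$.

**Theorem 4.1** *(I) For every $P$, the estimator (2.1) gives*

$$\bar R^{\rm lin}(\mathcal G^*_\gamma(P))\le C\min\{n^{-4/5},\ n^{-1+1/(2s)}\}.$$

*(II) If $s>5/2$, there is a regular $P$, not depending on $n$, such that for all large $n$*

$$\min_{i\le n}R_i(\mathcal G_\gamma(P))\ge cn^{-1+1/(2s)}.$$

*The same bound holds for $\mathcal G_\gamma^*(P')$, where $P'$ is a fixed rearrangement of the functions $\cos2\pi kt$, $\sin2\pi kt$, $k\ge1$.*

*(III) Let $s>5/2$ and let $P$ be the regular system in (II). Take any $t\in(0,1)$, any estimators $\hat g_n(t)$, and any positive $b_n=o(n^{-1+1/(2s)})$. There is a fixed $g\in C^2[0,1]$ satisfying (1.2) for which, with $\beta=0$,*

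$$\limsup_{n\to\infty}b_n^{-1}E\{\hat g_n(t)-g(t)\}^2=\infty.$$

*If $\gamma_0=\gamma_1=\gamma_2$, the convergence in (1.2) can be taken uniform.*

When $s\le5/2$, the class $\mathcal G_\gamma(P)$ contains the class with exponents $(s',s'-1,s'-2)$ for every $s'>5/2$. Letting $s'$ decrease to $5/2$ gives the remaining case of the following statement.

**Corollary 4.1** *The largest $a$ such that $\bar R(\mathcal G_\gamma(P))=O(n^{-a})$ for every regular $P$ is*

$$a=\max\Big\{\frac45,\ 1-\frac1{2s}\Big\}.$$

The conditions $\gamma_0\ge5/3$ and $\gamma_0-\gamma_2\le1$ imply $s\ge8/3$. Thus part (III), with $b_n=1/n$, covers the whole range in which Wang and Lin assert the parametric rate.

## 5. Examples

*Example 1.* Let $M\asymp n^{1/6}$. The cost $M/n$ of fitting the start is negligible beside $n^{-4/5}$. Nevertheless, for a suitable choice of $M$ sines and cosines, the minimax risk is at least $cn^{-23/30}$ at every design point. For every start of this size, (2.1) attains this order on average.

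*Example 2.* Let $\gamma_0=\gamma_1=\gamma_2=2$ and $x_i=(-1)^i$. The estimator $\hat\beta=n^{-1}\sum x_iY_i$ has MSE $O(n^{-1})$ for every $g\in C^2[0,1]$. The function supplied by Theorem 4.1(III) therefore meets the conditions under which Wang and Lin state the rate $n^{-1}$. Here $s=4$, and the best guaranteed rate under (4.1) is $n^{-7/8}$. It is attained by (2.1) with $M=J\asymp n^{1/8}$.

## 6. Proofs

By rescaling we take $\sigma=1$. The norm $\|\cdot\|$ is Euclidean. For a convex symmetric class $\mathcal G$, let $\mathcal F\subset\mathbb R^n$ be the set of possible mean vectors, and put

$$Q_i=\sup_{f\in\mathcal F}\frac{f_i^2}{1+\|f\|^2}\le1.$$

The first lemma is classical; see Ibragimov and Khas'minskii (1985), Donoho (1994) and Low (1997).

**Lemma 6.1** *We have $Q_i/7\le R_i\le R_i^{\rm lin}=Q_i$. An interval for $m_i$ with 95% coverage over $\mathcal F$ has expected length at least $cQ_i^{1/2}$ when $m=0$.*

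*Proof.* The Cauchy–Schwarz inequality gives

$$f_i^2\le\{(f_i-w^\tau f)^2+\|w\|^2\}(1+\|f\|^2),$$

so $Q_i\le R_i^{\rm lin}$. Conversely, let $|\cdot|_{\mathcal F}$ be the gauge of $\mathcal F$ on its span $E$. Then $f_i^2\le Q_i(|f|_{\mathcal F}^2+\|f\|^2)$ on $E$. Extend the functional $(f,f)\mapsto f_i$ to $E\times\mathbb R^n$ by the Hahn–Banach theorem. This gives $f_i=\ell(f)+w^\tau f$ with $\sup_{\mathcal F}\ell^2+\|w\|^2\le Q_i$. Hence $R_i^{\rm lin}\le Q_i$.

Every test between the means $f_0\pm f$ has average error probability at least $\Phi(-\|f\|)$. Therefore any estimator of the value at $t$ has, at one of these two means, MSE at least

$$\Phi(-\|f\|)\,f(t)^2. \tag{6.1}$$

Taking $f_0=0$ and replacing $f$ by $f/(1+\|f\|^2)^{1/2}$ gives $R_i\ge\Phi(-1)Q_i\ge Q_i/7$.

Finally, choose $f\in\mathcal F$ with $\|f\|\le1/2$ and $f_i^2\ge Q_i/5$. The laws at $0$ and $f$ are within total variation distance $0.2$. Under $m=0$, the interval therefore contains both $0$ and $f_i$ with probability at least $0.7$. ∎

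**Lemma 6.2** *For $1\le J\le n$, the rows of $S$ have squared norm at most $8J/n$, and*

$$\max_i|((I-S)e)_i|\le C\min_{j=0,1,2}J^{-j}\|e^{(j)}\|_\infty. \tag{6.2}$$

*Suppose that every $g\in\mathcal G$ is $v+e$ with $v\in V$ and $\max_i|((I-S)e)_i|\le a$. Then (2.1) has global MSE at most $(2J+M+p)/n+a^2$, and it gives*

$$\bar R^{\rm lin}(\mathcal G)\le\frac{2J+M+p}n+2(1+M+p)a^2. \tag{6.3}$$

*Proof.* In a group of $b$ equispaced points, the leverages are at most $4/b$. Hence all entries of $S$ in that group are at most $4/b$ in absolute value. This bounds the row norms, and it bounds the absolute row sums by 4. Subtracting a Taylor polynomial of degree $j-1$ on each group, or zero if $j=0$, proves (6.2).

The matrix $S+\Pi$ is an orthogonal projection of rank at most $2J+M+p$, which bounds the sum of the variances. The bias vector is $-(I-\Pi)(I-S)e$. Its norm is at most $a\sqrt n$, and its $i$th coordinate is at most $a\{1+(n\Pi_{ii})^{1/2}\}$ in absolute value. Since $\sum_i\Pi_{ii}\le M+p$, (6.3) follows. ∎

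For $0<\eta<1$, let $N(d,\eta)$ be the largest order of a real square matrix of rank at most $d$ with unit diagonal and all other entries in $[-\eta,\eta]$. The next argument is Alon's (2009).

**Lemma 6.3** *If $k\ge1$, $r=\binom{d+k}k$ and $r\eta^{2k}\le1/2$, then $N(d,\eta)\le2r$.*

*Proof.* Raise each entry of such a matrix, of order $N$, to the power $k$. The resulting matrix $B$ has rank at most $r$. Thus

$$N^2=(\operatorname{tr}B)^2\le r\sum B_{ij}^2\le r(N+N^2\eta^{2k})\le rN+N^2/2.\qquad∎$$

The following lemma is the main step for small starts. It shows that, on average, the start can multiply the bias bound of a smoother by at most $1+1/\eta$, up to an error governed by $N(d,\eta)$.

**Lemma 6.4** *Let $\mathcal G=V+\mathcal H(L)$, $d=M+p\ge1$, $n\ge2$ and $\mathcal I\subset\{1,\dots,n\}$. Let $W$ be a matrix with $n$ columns and rows indexed by $\mathcal I$, each of squared norm at most $\nu$. Put $(Df)_i=f_i-(Wf)_i$ for $i\in\mathcal I$. Suppose that $\|Df\|\le A\|f\|$ for all $f$, and that $|(De)_i|\le a$ for all $e\in\mathcal H(L)$ and $i\in\mathcal I$. Then, with $B^2=\nu+(1+1/\eta)^2a^2$,*

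$$\Big(\frac1n\sum_{i\in\mathcal I}Q_i\Big)^{1/2}\le B\Big(\frac{|\mathcal I|}n\Big)^{1/2}+C_A\Big(\frac{N(d,\eta)\log n}{n\eta^2}\Big)^{1/2}. \tag{6.4}$$

*Proof.* For $0<y\le1$, let $\mathcal I_y=\{i\in\mathcal I:Q_i^{1/2}>B+y\}$. Take $i\in\mathcal I_y$. Dividing a near maximizer $f$ in the definition of $Q_i$ by $(1+\|f\|^2)^{1/2}$, we obtain

$$f^i=u^i+\alpha_ie^i,\qquad u^i\in U,\quad e^i\in\mathcal H(L),\quad \alpha_i>0,\quad\alpha_i^2+\|f^i\|^2=1,$$

with

$$f^i_i>B+y\ge\nu^{1/2}\|f^i\|+(1+1/\eta)a\alpha_i+y.$$

Put $z^i=Du^i=Df^i-\alpha_iDe^i$. Then

$$z^i_i>a\alpha_i/\eta+y,\qquad |z^i_j|\le a\alpha_i+|(Df^i)_j|.$$

Consequently $|z^i_j|\le\eta z^i_i$ unless $|(Df^i)_j|>\eta y$. For each $i$, the latter happens for at most $A^2/(\eta y)^2$ indices $j$.

Join distinct $i,j\in\mathcal I_y$ if $|z^i_j|>\eta z^i_i$ or $|z^j_i|>\eta z^j_j$. This graph has average degree at most $2A^2/(\eta y)^2$. By Turán's theorem it has an independent set of size at least $|\mathcal I_y|/\{1+2A^2/(\eta y)^2\}$. On that set, the matrix $(z^i_j/z^i_i)$ has unit diagonal and other entries in $[-\eta,\eta]$. Its rank is at most $d$, because every $z^i$ lies in $DU$. Hence

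$$|\mathcal I_y|\le\min\{n,\ (1+2A^2)N(d,\eta)(\eta y)^{-2}\}.$$

Use $Q_i\le1$ and split the following integral at $n^{-1/2}$:

$$\sum_{i\in\mathcal I}(Q_i^{1/2}-B)_+^2=\int_0^12y|\mathcal I_y|\,dy\le1+(1+2A^2)N(d,\eta)\eta^{-2}\log n.$$

Minkowski's inequality now gives (6.4). ∎

For the lower bounds we approximate a narrow peak by few frequencies. Approximation of this kind is studied by DeVore and Temlyakov (1995). The use of character sums to construct the nodes follows Andersson (2008).

**Lemma 6.5** *For each integer $J\ge4$ there is a polynomial*

$$f_J(u)=\sum_{k=1}^Ja_k\cos2\pi ku,\qquad f_J(0)=1,\quad 0\le a_k\le C/J,$$

*with the following property. For every integer $m\ge1$, some cosine polynomial $v$ using at most $2m$ of the frequencies $1,\dots,J$ satisfies*

$$\|(f_J-v)^{(j)}\|_\infty\le C\mu J^j,\qquad j=0,1,2,$$

*where $\mu=(m^{-1}\log J)^{1/2}$. If $m\ge J^\delta$, we may take $\mu=m^{-1/2}$, with $C$ depending on $\delta$.*

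*Proof.* Write $\chi(x)=\exp(2\pi\mathrm ix)$ and $\Delta(x)=(1-|x|)_+$. Fix a smooth probability density $w$ with compact support in $(1/2,1)$. Define

$$F(z,u)=w(z)\sum_{k\in\mathbb Z}\Delta(Jz-k)\chi(ku),\qquad f_J(u)=\operatorname{Re}\int_0^1F(z,u)\,dz.$$

Then $f_J$ has the stated form. If $m\ge J$, take $v=f_J$. Assume from now on that $m<J$.

We first find $m'\le m$ nodes $z_l\in[0,1)$ such that

$$\Big|\frac1{m'}\sum_l\chi(rz_l)\Big|\le C\mu,\qquad r\in\mathbb Z,\quad 1\le|r|\le J^3. \tag{6.5}$$

For $\mu=(m^{-1}\log J)^{1/2}$, a sample of $m$ independent uniform nodes works with positive probability, by Hoeffding's inequality and a union bound.

For $m\ge J^\delta$, choose a prime $q\in[m/2,m]$ and an integer $2\le k\le C_\delta$ with $q^k-1>J^3$. Let $\xi$ generate $\mathbb F_{q^k}^\times$. Katz (1989) proved that

$$\Big|\sum_{x\in\mathbb F_q}\omega(\xi+x)\Big|\le(k-1)\sqrt q$$

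for every nontrivial multiplicative character $\omega$ of $\mathbb F_{q^k}$. Write $\xi+x=\xi^{l_x}$ with $0\le l_x<q^k-1$. The $q$ nodes $l_x/(q^k-1)$ then satisfy (6.5) with $\mu=m^{-1/2}$.

Put $v(u)=\operatorname{Re}\sum_lF(z_l,u)/m'$. Each node contributes at most two frequencies. Poisson summation gives

$$\sum_k\Delta(x-k)\chi(ku)=\sum_{l\in\mathbb Z}\hat\Delta(u+l)\chi((u+l)x),$$

where the weights $\hat\Delta(u+l)$ are nonnegative and sum to one. The Fourier coefficients $c_r$ of $F(\cdot,u)$ on $[0,1]$ therefore satisfy

$$\sum_r|c_r|\le\sup_x\sum_r|\hat w(r-x)|\le C.$$

Also, $F(\cdot,u)$ vanishes near the endpoints and has Lipschitz constant at most $CJ$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_{|r|>J^3}|c_r|\le CJ^{-1/2}\le C\mu$. Together with (6.5), this yields $\|f_J-v\|_\infty\le C\mu$. Bernstein's inequality gives the bounds for the derivatives. ∎

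For $J<n/2$, orthogonality on the design gives

$$\|f_J(\cdot-t_i)\|^2=\frac n2\sum_ka_k^2\le Cn/J. \tag{6.6}$$

**Proof of Theorem 3.1**

*Upper bounds in (I) and (II).* Take $J=\lceil(Mn)^{1/5}\rceil$ and $a=CJ^{-2}$ in (6.3). This proves the upper bound in (II). It also proves that in (I) for $M>n^{1/100}$, where $\lambda\log(1+\lambda)\asymp M$.

For $M\le n^{1/100}$, put $d=M+p$ and

$$y=\log(2+d/\log n),\qquad k=\lceil c_0y^{-1}\log n\rceil,\qquad\eta^{-2}=6(1+d/k),$$

where $0<c_0<1$. For large $n$ we have $\log2\le y\le(\log n)/100$ and $d/k\le\exp(2y)/c_0$. Since $\binom{d+k}k\le\{3(1+d/k)\}^k$, Lemma 6.3 applies. Moreover,

$$\log\binom{d+k}k\le(c_0y^{-1}\log n+1)\{2y+\log(6/c_0)\}\le\frac{\log n}{20}$$

if $c_0$ is a small absolute constant and $n$ is large. Thus

$$N(d,\eta)\le2n^{1/20},\qquad\eta^{-2}\le C\min\{\lambda\log(1+\lambda),\ n^{1/100}\}.$$

Apply Lemma 6.4 to all indices, with $W=S$ and $J=\lceil(n/\eta^2)^{1/5}\rceil$. Then $A=1$ and $B^2\le C\eta^{-2/5}n^{-4/5}$. The last term of (6.4) is $o(n^{-2/5})$, and the upper bound follows.

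*Lower bounds in (I) and (II).* Let $\Lambda=\lambda$ in (I) and $\Lambda=M$ in (II), and put $J=\lceil(\Lambda n)^{1/5}\rceil$. If $M\ge\log n$, take $v$ from Lemma 6.5 with $m=\lfloor M/4\rfloor$. Otherwise take $v=0$. In either case,

$$\|(f_J-v)''\|_\infty\le C\Lambda^{-1/2}J^2.$$

Let $V$ be spanned by the sines and cosines at the frequencies of $v$. It is translation invariant and has dimension at most $M$. With $b=c\Lambda^{1/2}J^{-2}$, we have $bf_J(\cdot-t_i)\in V+\mathcal H(L)$ for every $i$. By (6.6),

$$Q_i\ge\frac{b^2}{1+Cb^2n/J}\ge c\Lambda^{1/5}n^{-4/5}.$$

For $M\ge3$, we may instead use the first $m=\lfloor(M-1)/2\rfloor$ frequencies. Large multiples of $\sum_{k\le m}\cos2\pi k(t-t_i)$ then give $Q_i\ge2m/n$. Choose whichever start gives the larger bound, and apply Lemma 6.1.

*Upper bound in (III).* We first recall the properties of the optimal kernel. Let $\psi$ be supported in $[-\ell,\ell]$, and put $\kappa_1=\int\psi$. A function on $[-\ell,\ell]$ with 1-Lipschitz derivative can be continued by parabolic arcs to a compactly supported function of the same kind. Minimality of $\psi$ and convexity therefore give $\int\psi f\ge\kappa$ for every such $f$ with $f(0)=1$. Taking $f=1\pm(e-e(0))$, we obtain

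$$\Big|\int\psi\,\{e-e(0)\}\Big|\le\kappa_1-\kappa$$

whenever $e'$ is 1-Lipschitz. The integral equals $\kappa-\kappa_1$ at $e=\psi$. Along the family $e(u)=z^2\psi(u/z)$, it is therefore minimal at $z=1$. Differentiation gives $\kappa_1=5\kappa/4$. Hence $K=\psi/\kappa_1$ satisfies

$$\int K^2=\frac{16}{25\kappa},\qquad\Big|\int Ke-e(0)\Big|\le\frac15.$$

Fix $0<\eta<1$, and put $L'=(1+1/\eta)L$ and $h=\{4/(n\kappa L'^2)\}^{1/5}$. For $t_i\in[\ell h,1-\ell h]$, let

$$W_{ij}=\frac1h\int_{(j-1)/n}^{j/n}K\Big(\frac{u-t_i}h\Big)du.$$

These weights are symmetric about $i$ and sum to one, so they reproduce affine functions. After subtracting the tangent at $t_i$, a member of $\mathcal H(L)$ has derivative $O(h)$ on the window. Lemma 6.4 thus applies with

$$\nu=\frac{16}{25\kappa nh},\qquad a=\frac{Lh^2}5+O(h/n),\qquad A=1+\int|K|.$$

These values give $B^2\sim L'^2h^4/5=r_n(L')$.

In Lemma 6.3 take $k=k_0d$, with a fixed integer $k_0$ such that $3(1+k_0)\eta^{2k_0}\le1/2$. This gives

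$$N(d,\eta)\le2\{3(1+k_0)\}^d=n^{o(1)}.$$

The interior indices therefore contribute at most $(1+o(1))r_n(L')$ to $\bar R^{\rm lin}$. For the remaining $O(nh)$ indices, apply Lemma 6.4 to the corresponding rows of $S$, with $J=\lceil n^{1/5}\rceil$. Their contribution is $o(n^{-4/5})$. All these bounds are uniform in $V$. Letting $\eta\uparrow1$ gives $\limsup\rho^{\rm lin}/r_n(2L)\le1$.

*Lower bound in (III).* By mollifying $\psi$ and shrinking it slightly, choose a smooth $\phi$ supported in $(-2\ell,2\ell)$ with $\sup|\phi''|<1$. We can make $\phi(0)$ and $\int\phi^2$ as close as we wish to $1$ and $\kappa$.

Let $\phi^\circ$ be the $4\ell$-periodic extension of $\phi$. The function $2\phi-\phi^\circ$ equals $\phi^\circ$ on the central period and $-\phi^\circ$ elsewhere. Let $v$ be a long enough partial Fourier sum of $\phi^\circ$, with its constant term removed. Then

$$\sup_{\mathbb R}|(2\phi-v)''|\le1.$$

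The number $m$ of harmonics in $v$ does not depend on $n$.

Choose $h\sim(n\kappa L^2)^{-1/5}$ such that $J=1/(4\ell h)$ is an integer. Let $V$ be spanned by the sines and cosines with frequencies $J,2J,\dots,mJ$. Its dimension is eventually at most $M$. For every $i$, the function $2Lh^2\phi((t-t_i)/h)$ belongs to $V+\mathcal H(L)$. Its squared norm on the design is at most $4\kappa^{-1}\int\phi^2+o(1)$, uniformly in $i$. Hence

$$\min_iQ_i\ge\frac{4L^2h^4\phi(0)^2}{1+4\kappa^{-1}\int\phi^2+o(1)}.$$

Since $4L^2h^4/5\sim r_n(2L)$, letting $\phi$ approach $\psi$ slowly with $n$ completes the proof. ∎

The next lemma places any list of functions on $[0,1]$ inside a regular system.

**Lemma 6.6** *Given $y_k\in C^2[0,1]$ and $\delta_k>0$, there are a regular $P$ and constants $c_k$ such that $\|c_kp_{2k}-y_k\|_{C^2[0,1]}\le\delta_k$ for all $k$.*

*Proof.* We choose the $p_k$ inductively, keeping $1,p_1,\dots,p_M$ linearly independent on $(-1,0)$. Let $E_M$ be the closed subspace of $C^2[-1,1]$ orthogonal to these functions. Every element of $C^2[0,1]$ is the restriction of an element of $E_M$. To see this, extend it arbitrarily, and cancel its inner products by adding a smooth function supported in $(-1,0)$.

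The elements of $E_M$ that would violate independence on $(-1,0)$, or on a design with $n>M$, lie in countably many proper closed subspaces. By Baire's theorem the remaining elements are dense. At each step we choose one of them and normalize it.

At step $2k$, choose it within $\delta_k$ of an extension of $y_k$ in $E_{2k-1}$. For the odd steps, fix a sequence of mean zero polynomials in which each member of a countable $L_2$-dense set of mean zero polynomials occurs infinitely often. At step $2k-1$, choose the element within $1/k$ of the component of the $k$th polynomial orthogonal to $p_1,\dots,p_{2k-2}$. These choices make the system complete. ∎

**Proof of Theorem 4.1**

*Part (I).* Take $V=\operatorname{span}(p_1,\dots,p_M)$ and $M=J=\lceil n^{1/(2s)}\rceil$ when $s>5/2$. By (6.2) we may use $a=CM^{-s}$, and (6.3) gives $C(M/n+M^{1-2s})$. When $s\le5/2$, take no start and $J=\lceil n^{1/5}\rceil$, and use $\|g''\|_\infty\le L$.

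*Part (II).* We build one list of functions in which peaks of every scale and location have expansions with small remainders.

*Step 1: the order of the list.* Put $\alpha=1/(2s-4)\in(0,1)$. Let $J$ run through $4,16,64,\dots$. The *levels* for $J$ are $q=1$ and the powers of two with $J^{1-\alpha}\le q^2\le J$. Each pair $(J,q)$ will have a block of $O(\max\{q^2,J^{1-\alpha}\})$ functions. List the blocks in increasing order of

$$T(J,q)=J^{1-\alpha}q^{2\alpha},$$

breaking ties arbitrarily. For each $J$, the levels then appear in increasing order.

The blocks with $T(J,q)\le T$ contain $O(T)$ functions in total. For $q=1$, this follows by summing a geometric series. For $q>1$, we have $T(J,q)=q^2(J/q^2)^{1-\alpha}$ and $J\ge q^2$. Hence $q^2\le T$, and at most $C\{1+\log(T/q^2)\}$ values of $J$ occur. The sum of $q^2\{1+\log(T/q^2)\}$ over these $q$ is $O(T)$.

Since $T(J,q)\le J$ and $T(J,q)^{s-2}=J^{s-5/2}q$, we also have

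$$q^{-1}J^{1/2-s+j}\le T(J,q)^{j-s},\qquad j=0,1,2. \tag{6.7}$$

*Step 2: the blocks.* We use the polynomial construction of DeVore (2007). Now let $\phi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and supported in $[-1,1]$. For a given $J$, put $\phi_l(t)=\phi(Jt-l)$ for $l=0,\dots,J$.

Fix an integer $D>2/(1-\alpha)$. For every level $q>1$ we have $q^D>J$. We can therefore choose distinct polynomials $\pi_0,\dots,\pi_J$ over $\mathbb F_q$ of degree less than $D$. For $x,y\in\mathbb F_q$, and a target index $l_0$, define

$$c^q_{x,y}=\sum_{l:\ \pi_l(x)=y}\phi_l,\qquad A_q=\frac1q\sum_{x\in\mathbb F_q}c^q_{x,\pi_{l_0}(x)}.$$

The target $\phi_{l_0}$ occurs in all $q$ terms of $A_q$. Every other $\phi_l$ occurs in fewer than $D$ terms. The blocks below do not depend on $l_0$, although the coefficients of the expansion do.

- Block $(J,1)$ lists all $c^{q_0}_{x,y}$ for the smallest level $q_0>1$. The expansion adds the terms of $A_{q_0}$.
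- For $1<q<\sqrt J$, block $(J,q)$ has $q$ rounds. Each round lists all $c^q_{x,y}$ for one new $x\in\mathbb F_q$, and all $c^{2q}_{x,y}$ for two new $x\in\mathbb F_{2q}$. In each round the expansion subtracts one term of $A_q$ and adds two terms of $A_{2q}$.
- Block $(J,\sqrt J)$ lists $\phi_0,\dots,\phi_J$. The expansion removes from $A_{\sqrt J}$ each $\phi_l$ with $l\ne l_0$.

The blocks have the required sizes. They give a finite expansion of $\phi_{l_0}$ whose coefficients are at most 1 in absolute value.

Consider a partial sum for which $(J,q)$ is the first unfinished block of scale $J$. If $q>1$, the coefficient of $\phi_{l_0}$ in this sum is within $1/q$ of 1, and every other $\phi_l$ has coefficient in $[0,2D/q]$. If $q=1$, all these coefficients lie in $[0,1]$. The supports have bounded overlap, so the remainder satisfies

$$\|e^{(j)}\|_\infty\le CJ^j/q,\qquad j=0,1,2. \tag{6.8}$$

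*Step 3: the regular system.* For use in part (III), put $u=t-1/2$ and

$$\zeta_k(t)=k^{-\gamma_0}\exp(t)+\phi(ku)\{(k^{-\gamma_1}-k^{-\gamma_0})u+(k^{-\gamma_2}-k^{-\gamma_0})u^2\}.$$

Alternate the functions $\zeta_k-\zeta_{k+1}$ with the list of Step 2, and apply Lemma 6.6. Use tolerance $2^{-k}$ for $\zeta_k-\zeta_{k+1}$. Use tolerance $2^{-k}/J$ for the $k$th function of Step 2, where $J$ is its scale. The positions of the latter functions are multiplied by at most four.

In the expansion of $\phi_{l_0}$, replace each listed function by its approximating multiple of a basis function, and call the sum $\tilde\phi_{l_0}$. The sum and each remainder change by at most $1/J$ in $C^2$, so (6.8) still holds.

Let $f=J^{1/2-s}\tilde\phi_{l_0}$. If $(J,q)$ is the first unfinished block of scale $J$ at position $M$, then $M\le CT(J,q)$ by Step 1. After the last block the remainder is zero. By (6.7) and (6.8), $f$ and its remainders satisfy

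$$\|f\|_{C^2}\le C,\qquad\|e_M^{(j)}\|_\infty\le CM^{j-s}\le CM^{-\gamma_j}\quad\text{for all }M\ge1. \tag{6.9}$$

Thus $cf\in\mathcal G_\gamma(P)$. Given $t$ and $n$, choose $J\asymp n^{1/(2s)}$ and $l_0$ with $|Jt-l_0|\le1/2$. Then

$$f(t)^2\ge cJ^{1-2s}\asymp n^{-1+1/(2s)},\qquad\|f\|^2\le CnJ^{-2s}\le C. \tag{6.10}$$

Lemma 6.1 proves the first assertion of (II).

*Step 4: the trigonometric system.* Keep the order of Step 1. For a level $q>1$, let $v_{J,q}$ be given by Lemma 6.5 with $m=q^2\ge J^{1-\alpha}$. Put $v_{J,1}=0$. Let block $(J,q)$ list the sines and cosines at the frequencies of the approximant for the next level. The last block of scale $J$ lists all frequencies up to $J$. Deleting repetitions only shortens the list, and gives a rearrangement $P'$.

While $(J,q)$ is the first unfinished block of scale $J$, every translate of $v_{J,q}$ is in the span of the functions already listed. It approximates the same translate of $f_J$ with error as in (6.8). Hence $cJ^{1/2-s}f_J(\cdot-t_i)\in\mathcal G_\gamma^*(P')$, by (6.7). For $J\asymp n^{1/(2s)}$, (6.6) gives (6.10) again, and Lemma 6.1 applies.

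*Part (III).* Let $\tilde y_k$ be the multiple of a basis function that approximates $\zeta_k-\zeta_{k+1}$. Define

$$g_*=\zeta_1+\sum_{k\ge1}\{\tilde y_k-(\zeta_k-\zeta_{k+1})\}\in C^2[0,1],$$

with expansion $\sum_k\tilde y_k$. Its remainder at position $M$ is $\zeta_k+O(2^{-k})$ in $C^2$, where $k=M/4+O(1)$.

For $t\ne1/2$, we eventually have $\zeta_k^{(j)}(t)=k^{-\gamma_0}\exp(t)$. At $t=1/2$, direct differentiation shows that $k^{\gamma_j}\zeta_k^{(j)}(1/2)$ has a positive limit for each $j$. Thus $g_*$ satisfies (1.2). When the exponents are equal, the second term of $\zeta_k$ vanishes and the convergence is uniform.

Let $\mathcal X$ be the space of pairs $(f,\theta)$ with $f\in C^2[0,1]$ and $M^{s-j}\|e_M^{(j)}\|_\infty\to0$ for $j=0,1,2$. It is a Banach space under the norm

$$\|f\|_{C^2}+\sup_{M,j}M^{s-j}\|e_M^{(j)}\|_\infty.$$

Since $s-j\ge\gamma_j$, every $g_*+f$ with $(f,\theta)\in\mathcal X$ satisfies (1.2) with the same limits as $g_*$.

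Suppose that the MSE of $\hat g_n(t)$ is $O(b_n)$ at every such function. Then $\mathcal X$ is the union over integers $k$ of the sets

$$\{(f,\theta):\ \text{the MSE at }g_*+f\text{ is at most }kb_n\text{ for all }n\ge k\}.$$

These sets are closed, by Fatou's lemma and continuity of the normal density in its mean. By Baire's theorem one of them contains a ball, with centre $(f_0,\theta_0)$.

The peaks $f$ of Step 3 have finite expansions, and by (6.9) they are bounded in $\mathcal X$. The ball therefore contains $f_0\pm cf$, with the corresponding coefficients, for a fixed $c>0$ and every such peak. Now (6.1) and (6.10) give $kb_n\ge cn^{-1+1/(2s)}$ for all large $n$. This contradicts the choice of $b_n$. ∎

## References

Alon, N. (2009), Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, **18**, 3-15.

Andersson, J. (2008), On some power sum problems of Montgomery and Turán, *Int. Math. Res. Not.*, **2008**.

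Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015), Some new asymptotic theory for least squares series: pointwise and uniform results, *J. Econometrics*, **186**, 345-366.

Brown, L. D. and Low, M. G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524-2535.

DeVore, R. A. (2007), Deterministic constructions of compressed sensing matrices, *J. Complexity*, **23**, 918-925.

DeVore, R. A. and Temlyakov, V. N. (1995), Nonlinear approximation by trigonometric sums, *J. Fourier Anal. Appl.*, **2**, 29-48.

Donoho, D. L. (1994), Statistical estimation and optimal recovery, *Ann. Statist.*, **22**, 238-270.

Du, S. S., Kakade, S. M., Wang, R. and Yang, L. F. (2020), Is a good representation sufficient for sample efficient reinforcement learning?, *International Conference on Learning Representations*.

Fan, J., Wu, Y. and Feng, Y. (2009), Local quasi-likelihood with a parametric guide, *Ann. Statist.*, **37**, 4153-4183.

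Glad, I. K. (1998), Parametrically guided non-parametric regression, *Scand. J. Statist.*, **25**, 649-668.

Heckman, N. E. (1988), Minimax estimates in a semiparametric model, *J. Amer. Statist. Assoc.*, **83**, 1090-1096.

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882-904.

Ibragimov, I. A. and Khas'minskii, R. Z. (1985), On nonparametric estimation of the value of a linear functional in Gaussian white noise, *Theory Probab. Appl.*, **29**, 18-32.

Kashin, B. S. (1977), Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR Izv.*, **11**, 317-333.

Katz, N. M. (1989), An estimate for character sums, *J. Amer. Math. Soc.*, **2**, 197-200.

Lattimore, T., Szepesvári, C. and Weisz, G. (2020), Learning with good feature representations in bandits and in RL with a generative model, *International Conference on Machine Learning*, 5662-5670.

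Leonov, S. L. (1997), On the solution of an optimal recovery problem and its applications in nonparametric regression, *Math. Methods Statist.*, **6**, 476-490.

Low, M. G. (1997), On nonparametric confidence intervals, *Ann. Statist.*, **25**, 2547-2554.

Maran, D. and Szepesvári, C. (2026), Beyond least squares: uniform approximation and the hidden cost of misspecification, arXiv:2612.22499.

Newey, W. K. (1997), Convergence rates and asymptotic normality for series estimators, *J. Econometrics*, **79**, 147-168.

Sacks, J. and Ylvisaker, D. (1978), Linear estimation for approximately linear models, *Ann. Statist.*, **6**, 1122-1137.

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.

Zhao, L. H. (1997), Minimax linear estimation in a white noise problem, *Ann. Statist.*, **25**, 745-755.
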